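\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{assumption}[thm]{Assumption}

\begin{document}
\begin{frontmatter}

\title{A Feasible Point Approach to the Exponential Stability of Augmented Primal-Dual Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Li, Zhu and Nagahara that the augmented primal-dual gradient flow for affine inequality constraints converges exponentially without global strong convexity. Correcting the primal state by a linear function of the dual velocity always produces a feasible point. Comparing this point with the optimizer bounds the primal error by the energy dissipation, and one cross term then controls the dual error. The proof needs no parameter-varying model, no matrix inequality and no induction over the constraints. It uses strong convexity only on the feasible set, and it yields an explicit Lyapunov matrix and a global rate.
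\end{abstract}

\end{frontmatter}

\section{Introduction}
Primal-dual gradient flows are a standard tool for constrained optimization, and their exponential stability has been examined under a range of hypotheses (see, e.g., \cite{dhingra,qu,ding,tang,ozaslan}).
For affine inequality constraints of full row rank, \cite{qu} proved that the augmented flow is globally exponentially stable when the objective is smooth and strongly convex.
For equality constraints, partial strong convexity is enough (\cite{linag}).
Recently, \citet[Theorem~10]{lzn} relaxed strong convexity for inequality constraints as well. That theorem is the subject of this note.

Both \cite{qu} and \cite{lzn} write the error dynamics as a linear parameter-varying (LPV) system, with an averaged Hessian and $m$ constraint selectors as parameters. They then seek a common Lyapunov matrix (CLM) for all parameter values.
The former verify an explicit matrix through a Schur complement and several block estimates, which rely on global strong convexity.
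The latter prove a criterion for two Hurwitz matrices and apply it inductively to a polytope with $2^m$ vertices, together with a lemma on saddle matrices and the S-procedure.
However, a CLM is more than convergence requires, and under the relaxed hypothesis it need not exist (Section~\ref{sec:example}).

In this note, we estimate the nonlinear flow directly. Two of the ingredients are known.
The first is the dissipation of the Euclidean energy, which underlies the asymptotic stability proof of \cite{dhingra} and appears as an exact identity in \citet[Lemma~3.3]{liu}.
The second is the addition of a primal-dual cross term, a device familiar from hypocoercivity (\cite{villani}). The resulting Lyapunov function has the form used by \cite{qu}. For a different flow and a globally strongly convex objective, \citet[Section~IV]{liuhu} combine a dissipation inequality with this cross term in the same order as we do.
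What we add is the use of the feasible point \eqref{eq:y} to carry strong convexity from the feasible set to every state. This removes any need to distinguish active from inactive constraints.

Section~\ref{sec:pre} fixes notation and gives a brief proof of the two-matrix criterion. Section~\ref{sec:opt}, which does not use that criterion, proves the convergence theorem. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries \& Two-Matrix Criterion}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix, and $\prec$, $\preceq$ for the definite and semidefinite orders on symmetric matrices. Inequalities and maxima of vectors are taken entrywise. For square matrices $A$ and $P$, let $L_A(P):=PA+A^\top P$.

\subsection{Common Lyapunov matrix}
For completeness we include the criterion of \citet[Theorem~1]{lzn}. The perturbation below is theirs, up to scaling. We only shorten its verification by treating the endpoints first.

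\begin{thm}\label{thm:two}
For Hurwitz matrices $A_0,A_1\in\mathbb{R}^{n\times n}$ and $A_\theta:=\theta A_1+(1-\theta)A_0$, the following are equivalent:
\begin{enumerate}[label=\arabic*)]
\item some $P\succ0$ and $\varepsilon>0$ satisfy $L_{A_\theta}(P)\preceq-\varepsilon I$ for all $\theta\in[0,1]$;
\item some $R\succ0$ satisfies $L_{A_1}(R)\prec0$ and $L_{A_0}(R)\preceq0$.
\end{enumerate}
\end{thm}
\begin{pf}
Given 1), take $R=P$. Given 2), Lyapunov's theorem provides $Q\succ0$ with $L_{A_0}(Q)\prec0$. Then $P=R+\delta Q$ satisfies $L_{A_0}(P)\prec0$ for every $\delta>0$, and $L_{A_1}(P)\prec0$ for small $\delta$ by continuity. A common upper bound $-\varepsilon I$ for these two matrices also bounds their convex combinations $L_{A_\theta}(P)$.
\end{pf}

\section{Inequality Constrained Optimization}\label{sec:opt}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, $T\in\mathbb{R}^{n\times m}$ with $1\le m\le n$, and $b\in\mathbb{R}^m$. We study
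\begin{align}\label{eq:problem}
\min_{x\in\mathcal{C}}f(x),\qquad \mathcal{C}:=\{x\in\mathbb{R}^n:T^\top x\le b\}.
\end{align}

\begin{assumption}\label{as:smooth}
For some $\ell>0$ and all $x,x'\in\mathbb{R}^n$,
\[
0\le(\nabla f(x)-\nabla f(x'))^\top(x-x')\le\ell\|x-x'\|^2 .
\]
\end{assumption}
A textbook equivalent form (\citealp[Theorem~2.1.5]{nesterov}) is that, for all $x,x'\in\mathbb{R}^n$,
\begin{equation}\label{eq:coco}
\begin{aligned}
&\|\nabla f(x)-\nabla f(x')\|^2\\
&\qquad\le\ell\,(\nabla f(x)-\nabla f(x'))^\top(x-x').
\end{aligned}
\end{equation}
In particular, $\nabla f$ is $\ell$-Lipschitz.

\begin{assumption}\label{as:rank}
$\kappa_1I\preceq T^\top T\preceq\kappa_2I$ with $0<\kappa_1\le\kappa_2$.
\end{assumption}

\begin{assumption}\label{as:strong}
For some $\mu>0$ and all $x,x'\in\mathcal{C}$,
\begin{align}\label{eq:strong}
(\nabla f(x)-\nabla f(x'))^\top(x-x')\ge\mu\|x-x'\|^2 .
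\end{align}
\end{assumption}

\begin{rem}
The first two assumptions are those of \cite{lzn}. In place of the third, they require \eqref{eq:strong} on $\ker(T^\top)$ and on each half-space $\{x:T_i^\top x<b_i\}$, where $T_i\neq0$ is the $i$-th column of $T$. The closure of any one of these half-spaces contains $\mathcal{C}$, so their hypothesis implies Assumption~\ref{as:strong} by continuity. Hence Theorem~\ref{thm:main} below contains their Theorem~10.
\end{rem}

The set $\mathcal{C}$ is closed and convex, and it is nonempty because $T^\top$ is onto. Since $f$ is strongly convex on $\mathcal{C}$, problem \eqref{eq:problem} has a unique solution $x^*$. Since the constraints are affine, the Karush--Kuhn--Tucker conditions hold at $x^*$: there is $\lambda^*\ge0$ with
\begin{align}\label{eq:kkt}
\nabla f(x^*)+T\lambda^*=0,\qquad \lambda^{*\top}(b-T^\top x^*)=0 .
\end{align}

\subsection{Augmented primal-dual gradient flow}
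Fix any $\rho>0$ and put
\[
w:=\lambda+\rho(T^\top x-b),\qquad u:=\max\{w,0\}.
\]
The flow studied by \cite{lzn} is
\begin{align}\label{eq:flow}
\dot x=-\nabla f(x)-Tu,\qquad \dot\lambda=v:=(u-\lambda)/\rho .
\end{align}
Its vector field is globally Lipschitz, so every initial state in $\mathbb{R}^{n+m}$ determines a unique $C^1$ solution on $[0,\infty)$. Let $\tilde x:=x-x^*$, $\tilde\lambda:=\lambda-\lambda^*$, $z:=(\tilde x,\tilde\lambda)$ and $g:=\nabla f(x)-\nabla f(x^*)$. By \eqref{eq:kkt} and $u-\lambda^*=\tilde\lambda+\rho v$,
\begin{align}\label{eq:error}
\dot{\tilde x}=-g-T(\tilde\lambda+\rho v),\qquad \dot{\tilde\lambda}=v .
\end{align}

\subsection{Exponential convergence}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:rank} and \ref{as:strong} hold. There is $\alpha>0$, depending only on $\mu,\ell,\kappa_1,\kappa_2,\rho$, such that every solution of \eqref{eq:flow} satisfies
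\[
\|z(t)\|\le\sqrt3\,e^{-\alpha t}\|z(0)\|,\qquad t\ge0 .
\]
\end{thm}
\begin{pf}
\emph{A feasible point.} Define
\begin{align}\label{eq:y}
y:=x-T(T^\top T)^{-1}v .
\end{align}
Then $\|x-y\|\le\|v\|/\sqrt{\kappa_1}$ and $T^\top y=T^\top x-v$, so that
\[
\rho(b-T^\top y)=u-w=\max\{-w,0\}.
\]
Thus $y\in\mathcal{C}$ and $u^\top(b-T^\top y)=0$. Together with \eqref{eq:kkt}, this gives
\begin{equation}\label{eq:sign}
\begin{aligned}
&(\tilde\lambda+\rho v)^\top(T^\top\tilde x-v)=(u-\lambda^*)^\top T^\top(y-x^*)\\
&\qquad=u^\top(b-T^\top x^*)+\lambda^{*\top}(b-T^\top y)\ge0 .
\end{aligned}
\end{equation}
Moreover, \eqref{eq:strong} applies to $y$ and $x^*$, and therefore
\begin{equation}\label{eq:primal}
\begin{aligned}
\mu\|\tilde x\|&\le\|\nabla f(y)-\nabla f(x^*)\|+\mu\|x-y\|\\
&\le\|g\|+(\ell+\mu)\|v\|/\sqrt{\kappa_1}.
\end{aligned}
\end{equation}

\emph{Two derivatives.} Let $E:=\frac12\|z\|^2$ and $D:=\|g\|^2/\ell+\rho\|v\|^2$. By \eqref{eq:error}, \eqref{eq:coco} and \eqref{eq:sign},
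\begin{equation}\label{eq:energy}
\begin{aligned}
\dot E&=-g^\top\tilde x-\rho\|v\|^2-(\tilde\lambda+\rho v)^\top(T^\top\tilde x-v)\\
&\le-D .
\end{aligned}
\end{equation}
Let $S:=\tilde x^\top T\tilde\lambda$. By \eqref{eq:error}, Young's inequality and $\|T\tilde\lambda\|^2\ge\kappa_1\|\tilde\lambda\|^2$,
\begin{align*}
\dot S&=-\|T\tilde\lambda\|^2-(g+\rho Tv)^\top T\tilde\lambda+\tilde x^\top Tv\\
&\le-\kappa_1E+\Big[\tfrac{\kappa_1}{2}\|\tilde x\|^2+\tfrac12\|g+\rho Tv\|^2+\tilde x^\top Tv\Big].
\end{align*}
The bracket is a quadratic form in $g$, $v$ and $\tilde x$. Each of these vectors has norm at most a constant times $\sqrt D$, the first two by definition and the third by \eqref{eq:primal}. Hence, for a constant $c\ge2\sqrt{\kappa_2}$ depending only on $\mu,\ell,\kappa_1,\kappa_2,\rho$,
\begin{align}\label{eq:cross}
\dot S\le-\kappa_1E+cD .
\end{align}

\emph{Their sum.} Put $V:=cE+S$. Since $|S|\le\sqrt{\kappa_2}\,E$, we have $cE/2\le V\le3cE/2$. Adding $c$ times \eqref{eq:energy} to \eqref{eq:cross} gives
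\[
\dot V\le-\kappa_1E\le-2\alpha V,\qquad \alpha:=\frac{\kappa_1}{3c}.
\]
Therefore $E(t)\le3e^{-2\alpha t}E(0)$.
\end{pf}

\subsection{An explicit rate}
The constant $c$ can be read off from the proof. The Cauchy--Schwarz inequality gives $\|g+\rho Tv\|^2\le(\ell+\rho\kappa_2)D$. Applied to \eqref{eq:primal}, it also gives
\[
\|\tilde x\|^2\le KD,\qquad K:=\frac1{\mu^2}\Big(\ell+\frac{(\ell+\mu)^2}{\rho\kappa_1}\Big).
\]
Thus $\alpha=\kappa_1/(3c)$ is a valid rate for any $c\ge2\sqrt{\kappa_2}$ with
\begin{align}\label{eq:c}
c\ge\frac{\kappa_1K+\ell+\rho\kappa_2}{2}+\sqrt{\frac{\kappa_2K}{\rho}} .
\end{align}
We do not claim that this rate is sharp. The Lyapunov function is
\begin{align}\label{eq:P}
V=\tfrac12z^\top Pz,\qquad P=\begin{bmatrix}cI&T\\T^\top&cI\end{bmatrix}\succ0 .
\end{align}

\subsection{Discussion}
The LPV approach writes $g=F\tilde x$ and $u-\lambda^*=\Theta(\tilde\lambda+\rho T^\top\tilde x)$, where $0\preceq F\preceq\ell I$ and $\Theta$ is diagonal with entries in $[0,1]$. Then \eqref{eq:error} becomes $\dot z=H(F,\Theta)z$ with
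\[
H(F,\Theta)=\begin{bmatrix}-F-\rho T\Theta T^\top&-T\Theta\\ \Theta T^\top&(\Theta-I)/\rho\end{bmatrix}.
\]
When $F$ is uniformly positive definite, our computation also supplies a CLM for the whole family. This recovers \citet[Lemma~4]{qu} for the flow \eqref{eq:flow}, with different constants.

\begin{cor}
The matrix \eqref{eq:P} satisfies $L_{H(F,\Theta)}(P)\preceq-\kappa_1I$ whenever $\mu I\preceq F\preceq\ell I$ and $0\preceq\Theta\preceq I$.
\end{cor}
\begin{pf}
Put $\tilde w=\tilde\lambda+\rho T^\top\tilde x$. The linear system $\dot z=H(F,\Theta)z$ is \eqref{eq:error} with $g=F\tilde x$ and $v=(\Theta\tilde w-\tilde\lambda)/\rho$. The left side of \eqref{eq:sign} equals $\tilde w^\top\Theta(I-\Theta)\tilde w/\rho\ge0$. Also $\mu\|\tilde x\|\le\|g\|$ and $\|g\|^2\le\ell g^\top\tilde x$. Hence \eqref{eq:energy} and \eqref{eq:cross} hold as before, and $\dot V\le-\kappa_1E$ at every $z$.
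\end{pf}

\section{Example}\label{sec:example}
A scalar problem shows why we avoid the LPV model under the relaxed hypothesis. Take $n=m=1$, $T=1$, $b=0$, $\rho=1$ and
\[
f(x)=\tfrac12(\min\{x,0\})^2 .
\]
Our assumptions and those of \cite{lzn} hold with $\mu=\ell=\kappa_1=\kappa_2=1$, and $(x^*,\lambda^*)=(0,0)$. Here $K=5$, so $c=6$ satisfies \eqref{eq:c}. Thus $V=3x^2+x\lambda+3\lambda^2$ certifies the global rate $\alpha=1/18$.

At a state with $0<x<-\lambda$, the LPV parameters are necessarily $F=0$ and $\Theta=0$, and
\[
H(0,0)=\begin{bmatrix}0&0\\0&-1\end{bmatrix}
\]
is not Hurwitz. So the strict CLM for all $x$ and all selectors, asserted as an intermediate step in the proof of \citet[Theorem~10]{lzn}, does not exist for this problem. Their conclusion is nevertheless true, by Theorem~\ref{thm:main}. The reason is that $V$ has to decrease only at the states where a given matrix occurs. At the states above, $\dot V=-6\lambda^2-x\lambda\le-5\lambda^2\le-E$.

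\section{Conclusion}\label{sec:conclusion}
Global exponential stability of the augmented primal-dual gradient flow follows from one feasible point and two derivatives. The argument covers every penalty parameter and every initial state, and it needs strong convexity only on the feasible set. The correction \eqref{eq:y} relies on the constraints being affine and of full row rank, so an extension to other constraints would need a substitute for it.

\end{document}
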